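\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bmean}{\overline{b}}
\newcommand{\mh}{\widetilde{m}}

\title{\bf Confidence Bounds for Sums of Heterogeneous Random Variables:\\ A Short Proof by Subadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacquet and Zorgati turn a tight Bennett-type inequality into a confidence bound, which they compute by a double bisection. We give a short, self-contained proof that this bound is well defined and that the search converges. Uniqueness of the bound, correctness of the outer bisection and accuracy of the output all follow from one inequality, obtained from the subadditivity of the Chernoff exponent. The resulting error estimate implies the original one and has one term fewer. The published algorithm needs two corrections, one in its stopping test and one in its initial interval. The second changes the iteration count inside a logarithm, and we show that some such change is unavoidable.
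\end{abstract}

\section{Introduction}

The inequalities of Bennett~\cite{Bennett} and Hoeffding~\cite{Hoeffding} control the tail of a sum of independent variables from a few parameters of each term. When these parameters vary from term to term, the best Chernoff exponent has in general no closed form. Jebara~\cite{Jebara} obtains an explicit bound at the price of a relaxation. Nemirovski and Shapiro~\cite{NS} keep the Chernoff parameter as a variable of a convex program. Under first-moment information, Moucer, Taylor and Bach~\cite{MTB} and Loper and Regier~\cite{LR} also compute tail bounds by convex optimization.

This note concerns the work of Jacquet and Zorgati~\cite{JZ}, whose three theorems form a chain. A refined Bennett inequality (Theorem~2.3 there) bounds the log-probability of a deviation $\alpha N$ by a one-dimensional minimum $\varphi^*_\alpha$. The equation $\varphi^*_\alpha=\ln\tau$ has a unique solution $\alpha_\tau$ (Theorem~2.6). Finally, a double bisection approximates $\alpha_\tau$ with explicit accuracy and cost (Theorem~3.2). This last guarantee is the main one, and we know of no other proof of it.

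The difficulty is to convert an error on $\varphi^*_\alpha$ into an error on $\alpha$. In~\cite{JZ}, the slope of $\varphi^*$ is compared with the minimizer of the Chernoff problem. That minimizer is located among the explicit minimizers of $N$ one-term problems, which are then bounded from below. The slope vanishes at $\alpha=0$, so a further step is needed to make the estimate uniform. We bypass all of these steps. Since $\varphi^*$ is concave and $\varphi^*_0=0$,
\[
\varphi^*_{\alpha+\delta}-\varphi^*_\alpha\;\le\;\varphi^*_\delta\enspace,
\]
and the right-hand side is controlled by a quadratic bound on a Bernoulli cumulant generating function. The optimal bound of this type is due to Kearns and Saul~\cite{KS}, with proofs by Berend and Kontorovich~\cite{BK} and Schlemm~\cite{Schlemm}. A weaker one is enough here, and we derive it from the fact that a convex function lies below its chord.

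We prove Theorems~2.3 and~2.6 of~\cite{JZ} as stated. Theorem~3.2 is false as printed: the stopping test has ``or'' in place of ``and'', and the initial interval may miss $\alpha_\tau$. With the test corrected, we prove it for every initial interval that contains $\alpha_\tau$, and we give an interval that always does. In particular, both printed estimates hold whenever the printed interval is valid. The proofs use only Markov's inequality and one-variable calculus.

Section~\ref{sec:bound} establishes the tail bound and the existence of $\alpha_\tau$. Section~\ref{sec:algo} analyzes the search. Appendix~\ref{app} shows why the corrections are needed.

\paragraph{Notations.} Given $b_k>0$ and $\sigma_k\ge0$ for $1\le k\le N$, we set
\[
\gamma_k=\frac{\sigma_k^2}{b_k^2},\qquad p_k=\frac{\gamma_k}{1+\gamma_k},\qquad w_k=b_k(1+\gamma_k),
\]
so that $p_kw_k=\gamma_kb_k$ and $(1-p_k)w_k=b_k$. For $t\ge0$, let
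\[
\Lambda_k(t)=\ln\left(1-p_k+p_ke^{tw_k}\right),\qquad
\psi_k(t)=\Lambda_k(t)-t\gamma_kb_k=\ln\left(\frac{\gamma_ke^{tb_k}+e^{-t\gamma_kb_k}}{1+\gamma_k}\right).
\]
The index $k$ is dropped when a single term is considered. We write $\lceil x\rceil_+=\max\{0,\lceil x\rceil\}$.

\section{On the Cram\'er-Chernoff exponent}\label{sec:bound}

We start from the tail inequality, whose proof is included for completeness. The argument is the classical quadratic majorant of the exponential, see~\cite{Bennett} and~\cite[Lemma~2.4.1]{DZ}, written with the monotone function used in~\cite[Theorem~2.9]{BLM}.

\begin{theorem}[Refined Bennett's inequality~\cite{Bennett,NS,JZ}]\label{thm:tail}
Let $X_1,\dots,X_N$ be independent, with $X_k-\E[X_k]\le b_k$ almost surely and $\mathrm{Var}(X_k)\le\sigma_k^2$. For $d\ge0$ and $\lambda\in\R_+^N$,
\[
\ln\Prob\left[\sum_{k=1}^N\lambda_k(X_k-\E[X_k])\ge d\right]\le\inf_{t>0}\left\{-td+\sum_{k=1}^N\psi_k(t|\lambda_k|)\right\}\enspace.
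\]
If $|X_k-\E[X_k]|\le b_k$ almost surely for all $k$, this holds for every $\lambda\in\R^N$.
\end{theorem}

\begin{proof}
Let $Y\le b$ be centered with variance at most $\gamma b^2$. Then $Z=Y+\gamma b$ satisfies $Z\le w$, $\E[Z]=pw$ and $\E[Z^2]\le pw^2$. We have $e^x=1+x+x^2h(x)$, where $h(x)=\int_0^1(1-u)e^{ux}\,du$ is positive and increasing. Hence, for $s\ge0$,
\[
\E[e^{sZ}]\le 1+psw+p(sw)^2h(sw)=1-p+pe^{sw}\enspace,
\]
that is, $\ln\E[e^{sY}]\le\psi(s)$. Apply this with $s=t|\lambda_k|$ and $Y=\pm(X_k-\E[X_k])$, taking the minus sign when $\lambda_k<0$. Independence and Markov's inequality for $\exp\big(t\sum_k\lambda_k(X_k-\E[X_k])\big)$ give the result.
\end{proof}

From now on $\sigma_k>0$, as the definitions of~\cite{JZ} require. We keep their constants
\[
\bmean=\frac1N\sum_{k=1}^Nb_k,\qquad \tau^-=\prod_{k=1}^Np_k,\qquad M=\frac12\sum_{k=1}^Nw_k^2,\qquad m_k=\frac{\ln(2+\gamma_k^{-1})}{b_kw_k},
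\]
and we denote by $\mh=N/\sum_km_k^{-1}$ the harmonic mean of the $m_k$. For $\lambda_k=1$ and $d=\alpha N\ge0$, the bound of Theorem~\ref{thm:tail} is $\varphi^*_\alpha=\inf_{t\ge0}\varphi_\alpha(t)$, where
\begin{equation}\label{eq:phi}
\varphi_\alpha(t)=\sum_{k=1}^N\psi_k(t)-N\alpha t
=\ln\tau^-+Nt(\bmean-\alpha)+\sum_{k=1}^N\ln\left(1+\gamma_k^{-1}e^{-tw_k}\right)\enspace.
\end{equation}

\begin{prop}[Study of $\psi_k$]\label{prop:psi}
For all $t\ge0$,
\[
0<\psi_k''(t)\le\frac{w_k^2}{4}\qquad\text{and}\qquad 0\le\psi_k(t)\le\frac{2t^2}{5m_k}\enspace.
\]
\end{prop}

\begin{proof}
We have $\psi(0)=\Lambda(0)=0$ and, with $r=pe^{tw-\Lambda(t)}\in\,]0,1[$,
\[
\psi'=b\left(1-e^{-\Lambda}\right)\in[0,b],\qquad \psi''=\Lambda''=w^2r(1-r)\in\,]0,w^2/4]\enspace.
\]
Only the upper bound on $\psi$ remains. The definition of $m$ reads $e^{bmw}=1+1/p$, that is, $\Lambda(bm)=\ln2<\frac34$. On $[0,bm]$ the convex function $\Lambda$ lies below its chord, so
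\[
\psi'(t)\le b\Lambda(t)\le\frac{3t}{4m},\qquad\text{whence}\qquad\psi(t)\le\frac{3t^2}{8m}\le\frac{2t^2}{5m}\enspace.
\]
For $t\ge bm$, the bound $\psi'\le b$ gives $\psi(t)\le\frac38b^2m+b(t-bm)=bt-\frac58b^2m$. This is at most $\frac{2t^2}{5m}$ by the arithmetic-geometric mean inequality.
\end{proof}

The following inequality carries the rest of the note.

\begin{lemma}[Decay of $\varphi^*_\alpha$]\label{lem:decay}
For $0\le\alpha<\beta\le\bmean$,
\begin{equation}\label{eq:decay}
\varphi^*_\alpha-\varphi^*_\beta\;\ge\;\tfrac58N\mh\,(\beta-\alpha)^2\enspace.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:phi}, $\varphi^*$ is finite on $[0,\bmean]$. It is concave as an infimum of affine functions of $\alpha$, and $\varphi^*_0=0$ because $\psi_k\ge0=\psi_k(0)$. With $\delta=\beta-\alpha$, we therefore have $\varphi^*_\alpha\ge\frac\alpha\beta\varphi^*_\beta$ and $\varphi^*_\delta\ge\frac\delta\beta\varphi^*_\beta$. Adding these and using Proposition~\ref{prop:psi},
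\[
\varphi^*_\beta-\varphi^*_\alpha\le\varphi^*_\delta\le N\inf_{t\ge0}\left\{\frac{2t^2}{5\mh}-\delta t\right\}=-\tfrac58N\mh\,\delta^2\enspace.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:exist}
For every $\tau\in[\tau^-,1]$, the equation $\varphi^*_\alpha=\ln\tau$ has exactly one solution $\alpha_\tau\ge0$. Under the assumptions of Theorem~\ref{thm:tail}, $\Prob\big[\sum_k(X_k-\E[X_k])\ge\alpha_\tau N\big]\le\tau$.
\end{theorem}

\begin{proof}
The last sum in~\eqref{eq:phi} decreases to $0$ as $t\to\infty$. Thus $\varphi^*_{\bmean}=\ln\tau^-$, and $\varphi^*_\alpha=-\infty$ for $\alpha>\bmean$. On the segment $[0,\bmean]$, the function $\varphi^*$ is lower semicontinuous because it is finite and concave, and upper semicontinuous as an infimum of continuous functions. By~\eqref{eq:decay} it is strictly decreasing there, so it maps $[0,\bmean]$ bijectively onto $[\ln\tau^-,0]$. The probability bound is Theorem~\ref{thm:tail}.
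\end{proof}

\section{Computing the confidence bound}\label{sec:algo}

We now fix $\tau\in\,]\tau^-,1]$ and set
\[
\Gamma=1+\frac{1}{\min_k\gamma_k\,\min_kw_k},\qquad \rho=\frac{\ln(\tau/\tau^-)}{N\Gamma}\enspace.
\]
The search needs an initial interval that stays away from $\bmean$. Call a number $\kappa>0$ \emph{admissible} if $\alpha_\tau\le\bmean-\kappa$. Lemma~3.1 of~\cite{JZ} asserts that $\sqrt\rho$ is admissible, which can fail (Appendix~\ref{app}). The test value of $t$ used there does prove the following.

\begin{lemma}\label{lem:gap}
The number $\kappa=\rho^2$ is admissible.
\end{lemma}

\begin{proof}
Since $\ln(1+x)\le x$ and $e^{-x}\le1/x$ for $x>0$, the last sum in~\eqref{eq:phi} is at most $N(\Gamma-1)/t$. So $\ln\tau\le\varphi_{\alpha_\tau}(1/\rho)$ yields $\Gamma\rho\le(\bmean-\alpha_\tau)/\rho+(\Gamma-1)\rho$, which is the claim.
\end{proof}

\paragraph{Double bisection.}
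Algorithm~\ref{algo} is Algorithm~2 of~\cite{JZ}, with $\sqrt\rho$ replaced by a parameter $\kappa$. It stops as soon as either stopping criterion is met, as the analysis in~\cite{JZ} assumes. We also initialize $\hat\alpha$ and $\hat t$, so that they are defined when a loop is skipped.

\begin{algorithm}[ht]
\caption{Double bisection of Jacquet and Zorgati, with initial gap $\kappa$}\label{algo}
\begin{algorithmic}
\Require $\tau$, $(b_k,\sigma_k)_k$, $\kappa$, tolerances $\epsilon_t,\epsilon_\alpha>0$
\State $\alpha^-\gets0$,\quad $\alpha^+\gets\bmean-\kappa$,\quad $\hat\alpha\gets0$
\While{$\alpha^+-\alpha^->\epsilon_\alpha$}
  \State $\hat\alpha\gets(\alpha^-+\alpha^+)/2$
  \State $t^-\gets0$,\quad $t^+\gets\ln(1/\tau^-)\,/\,\big(N(\bmean-\hat\alpha)\big)$,\quad $\hat t\gets0$
  \While{$t^+-t^->\epsilon_t$}
    \State $\hat t\gets(t^-+t^+)/2$
    \State \textbf{if} $\varphi_{\hat\alpha}'(\hat t)\ge0$ \textbf{then} $t^+\gets\hat t$ \textbf{else} $t^-\gets\hat t$
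  \EndWhile
  \State $\hat\varphi\gets\varphi_{\hat\alpha}(\hat t)$
  \State \textbf{if} $|\hat\varphi-\ln\tau|\le M\epsilon_t^2$ \textbf{then return} $\hat\alpha$ \Comment{early exit}
  \State \textbf{if} $\hat\varphi>\ln\tau$ \textbf{then} $\alpha^-\gets\hat\alpha$ \textbf{else} $\alpha^+\gets\hat\alpha$
\EndWhile
\State \textbf{return} $\hat\alpha$
\end{algorithmic}
\end{algorithm}

\paragraph{Termination and accuracy.}
The cost $I_\tau$ is the total number of passes through the inner loop.

\begin{theorem}\label{thm:main}
Let $\tau\in\,]\tau^-,1]$ and let $\kappa$ be admissible, for instance $\kappa=\rho^2$. Then Algorithm~\ref{algo} terminates, and
\begin{equation}\label{eq:main}
|\hat\alpha-\alpha_\tau|\le\max\left\{\epsilon_\alpha,\ \sqrt{\frac{2M}{N\mh}}\;\epsilon_t\right\},\qquad
I_\tau\le\left\lceil\log_2\frac{\bmean}{\epsilon_\alpha}\right\rceil_+\left\lceil\log_2\frac{\ln(1/\tau^-)}{N\kappa\,\epsilon_t}\right\rceil_+\enspace.
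\end{equation}
\end{theorem}

\begin{proof}
Each pass through a loop either halves its interval or exits. The outer interval starts with length at most $\bmean$, and each inner one with length at most $\ln(1/\tau^-)/(N\kappa)$. This gives termination and the bound on $I_\tau$.

Consider an inner search. By~\eqref{eq:phi}, $\varphi_{\hat\alpha}(t)>0=\varphi_{\hat\alpha}(0)$ from the initial value of $t^+$ onwards, while $\varphi_{\hat\alpha}'(0)=-N\hat\alpha<0$. The strictly convex function $\varphi_{\hat\alpha}$ thus attains its minimum at a zero of its derivative in $[t^-,t^+]$, and the bisection keeps this point in the interval. Since $\varphi_{\hat\alpha}''\le M/2$ by Proposition~\ref{prop:psi}, Taylor's formula gives
\begin{equation}\label{eq:oracle}
0\le\hat\varphi-\varphi^*_{\hat\alpha}\le\tfrac14M\epsilon_t^2\enspace.
\end{equation}

If the early exit is taken, then~\eqref{eq:decay} and~\eqref{eq:oracle} yield
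\[
\tfrac58N\mh\,(\hat\alpha-\alpha_\tau)^2\le|\varphi^*_{\hat\alpha}-\ln\tau|\le\tfrac54M\epsilon_t^2\enspace,
\]
which gives the second term of the maximum.

If it is never taken, then by~\eqref{eq:oracle} the numbers $\hat\varphi-\ln\tau$ and $\varphi^*_{\hat\alpha}-\ln\tau$ have the same sign at every pass. As $\varphi^*$ is decreasing, $\alpha_\tau$ stays in $[\alpha^-,\alpha^+]$. The final interval also contains $\hat\alpha$ and has length at most $\epsilon_\alpha$.
\end{proof}

\paragraph{Comparison with the original statement.}
Theorem~3.2 of~\cite{JZ}, where the symbol $\wedge$ denotes a maximum, claims
\begin{align}
|\hat\alpha-\alpha_\tau|&\le\max\left\{\epsilon_\alpha,\ \sqrt{\frac{2M}{N\min_km_k}}\;\epsilon_t,\ \frac{2M}{N\min_k(b_km_k)}\,\epsilon_t^2\right\},\label{eq:JZerr}\\
I_\tau&\le\left\lceil\log_2\frac{\bmean}{\epsilon_\alpha}\right\rceil\left\lceil\log_2\frac{\sqrt\Gamma\,\ln(1/\tau^-)}{\epsilon_t\sqrt{N\ln(\tau/\tau^-)}}\right\rceil,\label{eq:JZcount}
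\end{align}
the two factors being tacitly nonnegative. Since $\mh\ge\min_km_k$, our error estimate implies~\eqref{eq:JZerr} and shows that its third term can be dropped. For $\kappa=\sqrt\rho$, our count is exactly~\eqref{eq:JZcount}. Both claims therefore hold whenever the interval $[0,\bmean-\sqrt\rho]$ of~\cite{JZ} contains $\alpha_\tau$. For arbitrary data, the choice $\kappa=\rho^2$ guarantees~\eqref{eq:JZerr} together with
\[
I_\tau\le\left\lceil\log_2\frac{\bmean}{\epsilon_\alpha}\right\rceil_+\left\lceil\log_2\frac{N\Gamma^2\ln(1/\tau^-)}{\epsilon_t\ln^2(\tau/\tau^-)}\right\rceil_+\enspace.
\]

\begin{remark}
To handle the vanishing slope at the origin, the proof in~\cite{JZ} bounds $\min\{\hat\alpha,\alpha_\tau\}$ from below by $|\hat\alpha-\alpha_\tau|$. This does not hold for arbitrary positive numbers. Inequality~\eqref{eq:decay} is uniform on $[0,\bmean]$, so no such step is needed here.
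\end{remark}

\section{Conclusion and perspectives}

The analysis of the double bisection reduces to the decay inequality~\eqref{eq:decay} and the Taylor estimate~\eqref{eq:oracle}. No formula or lower estimate for the optimal Chernoff parameter is required. The proof of~\eqref{eq:decay} relies on concavity and on a quadratic upper bound for the $\psi_k$, so it may also serve for other estimators of the moment-generating function, such as those listed in~\cite{NS}.

\appendix
\section{Necessity of the corrections}\label{app}

The proofs above do not depend on this appendix.

\paragraph{The stopping test.}
The outer loop printed in~\cite{JZ} continues while $\alpha^+-\alpha^->\epsilon_\alpha$ \emph{or} the test $|\hat\varphi-\ln\tau|\le M\epsilon_t^2$ has not yet succeeded. A successful test leaves the interval unchanged. If it succeeds while $\alpha^+-\alpha^->\epsilon_\alpha$, the same pass is repeated forever.

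\paragraph{The initial interval.}
Take $N=1$ and $\sigma_1=b_1=b$. Then $\tau^-=\frac12$, $\Gamma=1+\frac1{2b}$ and $\varphi_\alpha(t)=\ln\cosh(bt)-\alpha t$. For $\alpha=b/2$, the minimum is attained at $bt=\frac12\ln3$ and equals $\ln(2\cdot3^{-3/4})$. Hence
\[
\tau=2\cdot3^{-3/4}\qquad\text{gives}\qquad\alpha_\tau=\frac b2\quad\text{and}\quad\ln(\tau/\tau^-)=0.562\ldots
\]
For $b=1$ we find $\sqrt\rho>0.6$. A search in $[0,1-\sqrt\rho]$ then misses $\alpha_\tau$ by more than $0.1$, which contradicts~\eqref{eq:JZerr} for small tolerances.

\paragraph{The iteration count.}
No other choice of $\kappa$ makes Algorithm~\ref{algo} satisfy both~\eqref{eq:JZerr} and~\eqref{eq:JZcount} for all data. In the same example, let $b\to0$ with $\epsilon_\alpha=b/8$ and $\epsilon_t=\ln2/(2\sqrt\rho)$, which is of order $b^{-1/2}$. The right-hand side of~\eqref{eq:JZcount} equals $3$. Since $M=2b^2$ and $m_1=\ln3/(2b^2)$, the last two terms in~\eqref{eq:JZerr} are $O(b^{3/2})$ and $O(b^2)$. For small $b$, \eqref{eq:JZerr} thus requires $\hat\alpha\ge3b/8$, so the outer loop must be entered. The first inner interval has length at least $(\ln2)/b$, and therefore
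\[
I_\tau\ge\log_2\frac{\ln2}{b\,\epsilon_t}\longrightarrow+\infty\enspace.
\]

\end{document}
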